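# A Combinatorial Dimension for Noisy Bandits over Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy queries are needed to find an $\epsilon$-optimal action when the mean reward lies in a known class $F$ and the available actions form an arbitrary finite set. We give a combinatorial dimension $D$ such that, for **every** class, the answer lies between $\Omega(D)-O(1)$ and $O((D+1)^3/\epsilon^2)$, with $D$ evaluated at scale $\Theta(\epsilon)$. Earlier general bounds require convexity, lose the metric entropy of $F$, or leave an exponential gap. Our dimension is the larger of a one-sided star number $\mathfrak s$ and the logarithm of a peak number $w$. The algorithm makes $\tilde O(\mathfrak s^2\log w/\epsilon^2)$ queries, and we construct classes on which this is nearly optimal.

Our main tool is the hashing argument that Musco, Musco, Woodruff, and Yasuda used to bound sensitivities in regression. It also shows that the value function disagreement coefficient is at most four times the value function star number. This answers a question of Foster, Rakhlin, Simchi-Levi, and Xu, whose bound was quadratic. As applications, we obtain regret bounds with no covering number, and we determine which classes admit sublinear regret when the action set changes in every round.

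## 1 Introduction

The VC dimension determines how much data is needed to learn a class of classifiers. A counterpart for bandits has long been sought [AKS11, RV13, FKQR21, HW25, BPDS25]. We study the question in the following form.

**Problem 1.1.** A class $F\subseteq[0,1]^Z$, a finite set $A\subseteq Z$ of available actions, and $\epsilon\in(0,1]$ are given. Querying $z\in A$ returns $f^*(z)+\xi$, where $f^*\in F$ is unknown and $\xi\sim N(0,1)$ is drawn afresh. Using as few queries as possible, output $\hat z\in A$ such that, with probability at least $2/3$,
$$f^*(\hat z)\ge \max_{z\in A}f^*(z)-\epsilon .$$

Let $Q(F,A,\epsilon)$ be the smallest query budget that suffices for all $f^*\in F$, and put
$$Q(F,\epsilon)=\sup_{A\subseteq Z\text{ finite}}Q(F,A,\epsilon).$$
The class may be infinite and nonconvex.

The supremum over $A$ is unavoidable for a combinatorial theory. A dimension defined by the existence of a finite pattern cannot grow when actions are deleted. Any upper bound in terms of such a dimension therefore holds for all $A$ at once, and so bounds $Q(F,\epsilon)$.

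### 1.1 Prior Work

**Combinatorial parameters.** Russo and Van Roy [RV13] bound regret, for arbitrary and changing action sets, using the eluder dimension and a log covering number. Neither parameter has to be small for a class to be easy. Foster, Rakhlin, Simchi-Levi, and Xu [FRSX21] introduce real-valued versions of the disagreement coefficient and of the star number of Hanneke and Yang [HY15]. They bound the first by the *square* of the second, and ask after their Theorem 2.7 whether the dependence can be made linear. The square carries over to the bandit bounds of [FKQR21, Section 6.2] and the active learning bounds of [ZN22].

**Minimax parameters.** For a single action set, the haystack dimension [AKS11] and the decision-estimation coefficient [FKQR21, FGH23] give upper and lower bounds whose ratio involves $\log|F|$. Hanneke and Wang [HW25] and Chen et al. [CFH+24] characterize learnability by the maximin volume $\gamma$, or equivalently the fractional covering number $1/\gamma$. This places the complexity between roughly $\log(1/\gamma)$ and $1/(\gamma\epsilon^2)$. Chen et al. narrow this exponential gap to a polynomial one for convex model classes.

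**Impossibility.** Brukhim, Pacchiano, Dudík, and Schapire [BPDS25] ask for a VC-type theory of bandits. They prove that no combinatorial dimension characterizes noise-free learning on one fixed action set: an extra action whose reward names the optimum makes any class easy without lowering its dimension. In $Q(F,\epsilon)$, such an action need not be available.

### 1.2 Our Contributions

**A dimension for every class.** Write $\|g\|_S^2=\sum_{z\in S}g(z)^2$.

**Definition 1.2.** Let $\Delta>0$ and let $S\subseteq Z$ be finite.

- $S$ is a *$\Delta$-star* if there are a center $f_0\in F$ and witnesses $f_z\in F$ such that, for all $z\in S$,
$$f_z(z)\ge \max_S f_0+\Delta\qquad\text{and}\qquad \|f_z-f_0\|_{S\setminus\{z\}}\le \Delta/2 .$$
- $S$ is *$\Delta$-peaked* if every $z\in S$ has a witness $f_z\in F$ with $f_z(z)\ge f_z(z')+\Delta$ for all $z'\in S\setminus\{z\}$.

Let $\mathfrak s(\Delta)$ and $w(\Delta)$ be the suprema of the sizes of such sets, and let
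$$D(\Delta)=\max\{\mathfrak s(\Delta),\ \log_2 w(\Delta)\}.$$

Every $\Delta$-star is $\Delta/2$-peaked, with the same witnesses. Any lower bound on $D$ is certified by finitely many actions and functions.

**Theorem 1.3 (Main Result for Query Complexity).** For every $F\subseteq[0,1]^Z$ and $\epsilon\in(0,1]$,
$$\frac{D(3\epsilon)}5-6\ \le\ Q(F,\epsilon)\ \le\ O\!\left(\frac{(D(\epsilon/3)+1)^3}{\epsilon^2}\right).$$
More precisely, let $\mathfrak s=\mathfrak s(\epsilon/3)$, $w=w(\epsilon/3)$, and $\delta\le1/3$. On every finite $A$, Algorithm 1 succeeds with probability at least $1-\delta$ using
$$O\!\left(\frac{\mathfrak s+1}{\epsilon^2}\left(\mathfrak s+\ln\frac{\ln (3w)}{\delta}\right)\ln\frac w\delta\right)\text{ queries.}$$

Thus $D$ is the best possible combinatorial parameter, up to a polynomial in $D$ and $1/\epsilon$ and a constant change of scale. If a measure $\mathfrak D$ bounds the query complexity on finite action sets and does not grow when actions are deleted, then $D(3\epsilon)\le5\mathfrak D(F)+30$.

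*Example.* Let $Z=[K]$ and $\epsilon\le1/2$. Let $F$ consist of the functions that equal $1$ at some $i$, equal $1/4$ to its right, and equal $1/4\pm\epsilon/10$, with arbitrary signs, to its left. The eluder dimension, $\log|F|$, and $1/\gamma$ are all $\Omega(K)$, and the convex hull contains an unstructured $K$-armed problem.

In an $\epsilon/3$-star, however, each witness equals $1$ at its own point. The witnesses of the two extreme points therefore differ by $\epsilon/10$ at every point between them, which forces $\mathfrak s(\epsilon/3)\le13$. Theorem 1.3 gives $O(\epsilon^{-2}\log K\log\log K)$ queries.

**The square is necessary.** A bandit with $\mathfrak s$ unrelated arms needs only $O(\mathfrak s/\epsilon^2)$ queries. General classes can be quadratically harder.

**Theorem 1.4 (Tightness).** There is a constant $C_0$ with the following property. Let $d,h\ge1$ be integers, let $\epsilon\le1/(8h)$, and suppose $d\ge C_0\ln(1/\epsilon)$. Then some class $F$ on a finite set $Z$ has $\ln|Z|=O(h\ln(d/\epsilon))$, has $\mathfrak s(\Delta)\le40d$ for all $\Delta\in[\epsilon/3,\epsilon]$, and satisfies
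$$Q(F,Z,\epsilon)\ge h\lfloor d^2/\epsilon^2\rfloor .$$

Since $w\le|Z|$, Theorem 1.3 is tight on these classes up to a factor $O(\ln(d/\epsilon))$.

**Disagreement coefficients.** Fix a reference function $f^*$. Following [FRSX21], let $\mathfrak s^\pm(\Delta)$ be the supremum of $|S|$ over finite sets $S$ in which each $z$ has a witness $f_z\in F$ with
$$|f_z(z)-f^*(z)|>\Delta\qquad\text{and}\qquad\|f_z-f^*\|_{S\setminus\{z\}}\le\Delta.$$
For a distribution $\mu$ on $Z$, let
$$\theta_\mu(\Delta,r)=\frac{\Delta^2}{r^2}\,\mu\big\{z:\ \exists f\in F,\ |f(z)-f^*(z)|>\Delta,\ \|f-f^*\|_{L_2(\mu)}\le r\big\}.$$
The value function star number and disagreement coefficient are suprema of these quantities over scales, with $Z$ the set of context–action pairs.

**Theorem 1.5 (Main Result for Disagreement Coefficients).** For all $\mu$ and all $\Delta,r>0$, we have $\theta_\mu(\Delta,r)\le4\,\mathfrak s^\pm(\Delta)$.

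This answers the question of [FRSX21], and removes the square from the bounds that rely on their Theorem 2.7.

**Regret without covering numbers.** The regret of queries $z_1,\dots,z_T$ is $\sum_t(\max_Af^*-f^*(z_t))$.

**Theorem 1.6.** Let $T\ge3$, $\epsilon\in[1/T,1]$, and $\bar{\mathfrak s}=\sup_{\Delta\ge\epsilon}\mathfrak s(\Delta)$. On every finite $A$, some algorithm has expected regret at most
$$7\epsilon T+O\!\left(\frac{(\bar{\mathfrak s}+1)^2\,\ln(2w(\epsilon))\,\ln^4T}{\epsilon}\right).$$
Conversely, for every integer $d$ with $C_0\ln T\le d\le\sqrt T/8$, some class on $20T$ actions has $\mathfrak s,\mathfrak s^\pm\le40d$, at all scales and all centers in $F$, and has minimax regret at least $d\sqrt T$.

In particular, a bound $\mathfrak s\ge1$ on the star number at all scales gives regret $\tilde O(\mathfrak s\sqrt{T\log|A|})$, however large $F$ is.

**Changing action sets.** Now suppose that finite sets $A_1,\dots,A_T$ are chosen in advance, together with $f^*$, and revealed one per round. Regret in round $t$ is measured against $\max_{A_t}f^*$. Call $F$ *learnable* if the minimax expected regret is $o(T)$.

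A *$\Delta$-comparison tree* is a complete binary tree whose internal nodes are labeled by pairs $(z^0,z^1)$ of actions. For every root-to-leaf path $\beta$, some $f_\beta\in F$ must satisfy $f_\beta(z^{b})\ge f_\beta(z^{1-b})+\Delta$ at each node where $\beta$ takes branch $b$. Let $\ell(\Delta)$ be the supremum of the depths of such trees.

**Theorem 1.7.** A class is learnable with changing action sets if and only if $w(\Delta)$ and $\ell(\Delta)$ are finite for all $\Delta>0$.

| Question | Prior work | This work |
|---|---|---|
| Query complexity of a general class | Exponential gap, or a $\log\lvert F\rvert$ factor | Polynomial gap, for the worst action set |
| Disagreement coefficient | $O((\mathfrak s^\pm)^2)$ | $4\mathfrak s^\pm$ |
| Regret from the star number | $\tilde O(\mathfrak s^\pm\sqrt{T\log\lvert F\rvert})$ | $\tilde O(\mathfrak s\sqrt{T\log 2w})$; lower bound $\Omega(\mathfrak s\sqrt T)$ for some classes |
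| Learnability with changing action sets | Sufficient conditions via the eluder dimension | Necessary and sufficient conditions |

*Table 1: Summary of results.*

### 1.3 Technical Approach

**Hashing.** Musco, Musco, Woodruff, and Yasuda [MMWY22], building on [CWW19], bound the total sensitivity of a regression loss in two steps. First, a row that can carry an $\alpha$ fraction of the loss is likely to dominate its bucket once the rows are hashed into about $1/\alpha$ buckets. Second, Lewis weights show that few rows can dominate any one bucket.

Only the second step uses linear algebra. For a general class, the points that can dominate a bucket form a star, so the star number can replace the Lewis weights. This gives Theorem 1.5. Hashing *functions* in place of actions shows that the maximin volume is at least $1/(4w)$. As in [HW25, CFH+24], sampling then reduces $A$ to a shortlist of $O(w)$ actions.

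**Avoiding estimation of the class.** The usual next step is regression over $F$, which costs its metric entropy. We instead draw one bucket of $O(\mathfrak s)$ shortlisted actions and estimate each mean separately. This takes about $\mathfrak s^2/\epsilon^2$ queries for any $F$. Counting the dominating points of a bucket shows that, on average, half of the remaining actions provably cannot beat the bucket by much. We discard them and repeat.

Halving from a uniform sample appears in [Cla95, CLM+15] and, for active classification, in [KLMZ17]. What we add is that the star number controls it under noise, at the single scale $\epsilon/3$.

**Hiding the optimum.** For Theorem 1.4, the suboptimal actions display a codeword of amplitude $\epsilon/\sqrt d$ that identifies the optimum. This keeps stars small. Each optimum has $e^{\Theta(d)}$ codewords, as in Wyner's wiretap codes [Wyn75], so almost nothing is revealed until about $d$ nats have been collected. Each query supplies about $\epsilon^2/d$ nats.

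### 1.4 Conclusions and Future Directions

Stars and peaks account, up to a polynomial, for the difficulty of noisy bandits over arbitrary action sets. Our algorithms are information-theoretic, and we make no claim about running time. The lower bound of Theorem 1.3 concerns the worst action set; a particular set can be much easier.

We leave two questions open. Theorem 1.4 covers $\log w$ up to about $1/\epsilon$, and we do not know whether the product $\mathfrak s^2\log w$ remains necessary far beyond that range. Theorem 1.7 is qualitative, and it would be interesting to have a polynomial version.

## 2 Preliminaries

A transcript includes the algorithm's random seed, and $P_f$ denotes its law when the mean reward is $f$. We use Pinsker's and Fano's inequalities, and the following standard facts.

**Fact 2.1** ([LS20, Lemma 15.1]). If $N_z$ counts the queries to $z$, then
$$\mathrm{KL}(P_f\|P_g)=\tfrac12\sum_z\mathbb E_f[N_z]\,(f(z)-g(z))^2.$$
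Taking $g\equiv1/2$ shows that $Q$ queries carry at most $Q/8$ nats of information about a random $f\in[0,1]^Z$.

**Fact 2.2.** If $\xi\sim N(0,I_m)$, then $\Pr[\|\xi\|_2^2\ge2m+4t]\le e^{-t}$. This is Markov's inequality applied to $\mathbb E e^{\|\xi\|_2^2/4}=2^{m/2}$.

**Fact 2.3** ([Ver18, Theorem 8.3.23]). For $M$ i.i.d. samples and a family of sets of VC dimension $v$, the expected largest difference between empirical and true probability is $O(\sqrt{v/M})$.

### 2.1 Two Hashing Lemmas

The first lemma is the isolation step of [MMWY22], stated without a matrix or a loss function.

**Lemma 2.4 (Isolation).** Let $\mu$ be a distribution on $X$, let $E\subseteq X$ have positive measure, and let $\phi:E\times X\to[0,\infty)$ be measurable with $\phi(x,x)\ge1$. Suppose that $\mathbb E[\phi(x,x')\mid x\in E]\le a$ for independent $x,x'\sim\mu$, where $a>0$. Then some finite $S\subseteq E$ with $|S|\ge\mu(E)/(4a)$ satisfies
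$$\sum_{x'\in S\setminus\{x\}}\phi(x,x')<1\qquad\text{for all }x\in S.$$

*Proof.* Draw a bucket $x_1,\dots,x_n$ i.i.d. from $\mu$, where $n=\lceil1/(2a)\rceil$. Call $i$ isolated if $x_i\in E$ and $\sum_{j\ne i}\phi(x_i,x_j)<1$. By Markov's inequality, this has probability at least $\mu(E)(1-(n-1)a)\ge\mu(E)/2$. Some outcome therefore has at least $n\mu(E)/2\ge\mu(E)/(4a)$ isolated indices. Their points are distinct because $\phi(x,x)\ge1$, and they form $S$. ∎

The second lemma applies to any fixed relation "$z$ is *heavy* against $S$", where $z\notin S$.

**Lemma 2.5 (Halving).** Suppose that every set $B$ of size $m+1$ has at most $(m+1)/2$ elements $z$ that are heavy against $B\setminus\{z\}$. Let $S$ be a uniformly random subset of a finite set $C$, of size $\min\{m,|C|\}$. Then the expected number of $z\in C\setminus S$ that are heavy against $S$ is at most $|C|/2$.

*Proof.* We may assume $|C|>m$. Draw $z$ uniformly from $C\setminus S$. Conditioned on $B=S\cup\{z\}$, the element $z$ is uniform in $B$. So it is heavy against $S$ with probability at most $1/2$. ∎

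## 3 Upper Bound for Finding a Good Action

### 3.1 Reduction to a Shortlist

**Lemma 3.1.** Let $A$ be finite and $w=w(\Delta)<\infty$. For $f\in F$, let $G_f=\{z\in A:f(z)>\max_Af-\Delta\}$. There is a distribution $q$ on $A$ with $q(G_f)\ge1/(4w)$ for all $f\in F$.

*Proof.* There are only finitely many distinct sets $G_f$. By the minimax theorem, it suffices to show that every finitely supported distribution $\nu$ on $F$ satisfies
$$a:=\max_{z\in A}\ \Pr_{f\sim\nu}[z\in G_f]\ \ge\ \frac1{4w}.$$
Let $z_f$ maximize $f$ on $A$, and put $\phi(f,f')=\mathbf 1\{z_{f'}\in G_f\}$. Then $\phi(f,f)=1$, and $\mathbb E\phi(f,f')\le a$ for independent $f,f'\sim\nu$.

Lemma 2.4, with $E=X=\operatorname{supp}\nu$, gives at least $1/(4a)$ functions such that $f(z_{f'})\le f(z_f)-\Delta$ for any two of them. Their maximizers are distinct and form a $\Delta$-peaked set. Hence $1/(4a)\le w$. ∎

### 3.2 Elimination by Buckets

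Put $\Delta=\epsilon/3$, $\mathfrak s=\mathfrak s(\Delta)$, and $w=w(\Delta)$, and assume both are finite. Set
$$n_0=\Big\lceil4w\ln\frac3\delta\Big\rceil,\quad R=\Big\lceil\log_2\frac{3n_0}\delta\Big\rceil,\quad m=2\mathfrak s+1,\quad n=\Big\lceil\frac{16\,(2m+4\ln(3R/\delta))}{\Delta^2}\Big\rceil .$$

> **Algorithm 1: Elimination by buckets**
>
> 1. Let $C_0$ be the set of actions seen in $n_0$ independent draws from the distribution of Lemma 3.1.
> 2. For $r=1,\dots,R$, as long as $C_{r-1}\neq\emptyset$:
>    - Choose a uniformly random $S\subseteq C_{r-1}$ of size $\min\{m,|C_{r-1}|\}$.
>    - Query each $z\in S$ exactly $n$ times, and let $\hat y(z)$ be the average.
>    - Let $C_r$ consist of those $z\in C_{r-1}\setminus S$ for which some $f\in F$ has $\|f-\hat y\|_S\le\Delta/4$ and $f(z)\ge\max_S\hat y+5\Delta/4$.
> 3. Return the queried action with the largest average.

*Proof of the upper bound in Theorem 1.3.* The algorithm makes at most $Rmn$ queries, which is the stated bound. Call a round *accurate* if $\|\hat y-f^*\|_S\le\Delta/4$. By Fact 2.2, all rounds are accurate with probability at least $1-\delta/3$. By Lemma 3.1, with probability at least $1-\delta/3$ the best action $z^*$ of $C_0$ satisfies $f^*(z^*)>\max_Af^*-\Delta$.

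**Progress.** Call $z$ heavy against $S$ if some $f\in F$ has
$$\|f-f^*\|_S\le\Delta/2\qquad\text{and}\qquad f(z)\ge\max_Sf^*+\Delta .$$
In an accurate round, every element of $C_r$ is heavy against $S$, by the triangle inequality.

Take any set $B$ of size $m+1$, and let $z_0$ maximize $f^*$ on $B$. For $z\ne z_0$ we have $\max_{B\setminus\{z\}}f^*=\max_Bf^*$. So the elements $z\neq z_0$ that are heavy against $B\setminus\{z\}$ form a $\Delta$-star centered at $f^*$. Thus $B$ has at most $\mathfrak s+1=(m+1)/2$ heavy elements, and Lemma 2.5 applies.

Let $X_r=|C_r|$ if rounds $1,\dots,r$ take place and are accurate, and let $X_r=0$ otherwise. Then $\mathbb EX_r\le\mathbb EX_{r-1}/2$, so $\Pr[X_R>0]\le n_02^{-R}\le\delta/3$.

**Correctness.** With probability at least $1-\delta$, all rounds are accurate, $z^*$ is as above, and the candidate set becomes empty. Consider the round in which $z^*$ is removed.

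- If $z^*\in S$, then $\max_S\hat y\ge f^*(z^*)-\Delta/4$.
- Otherwise $f^*$ itself failed to keep $z^*$, so $\max_S\hat y>f^*(z^*)-5\Delta/4$.

The returned action has an average at least $\max_S\hat y$, with error at most $\Delta/4$. Its mean is therefore at least
$$f^*(z^*)-\tfrac32\Delta\ \ge\ \max_Af^*-\tfrac52\Delta\ \ge\ \max_Af^*-\epsilon. \qquad ∎$$

## 4 Bounds on the Disagreement Coefficient

We assume here that witnesses can be chosen measurably, which is automatic when $F$ or $Z$ is countable.

*Proof of Theorem 1.5.* Let $E$ be the set in the definition of $\theta_\mu(\Delta,r)$. We may assume $\mu(E)>0$. For each $z\in E$, choose $f_z$ with $|f_z(z)-f^*(z)|>\Delta$ and $\|f_z-f^*\|_{L_2(\mu)}\le r$. Apply Lemma 2.4 with
$$\phi(z,z')=\frac{(f_z(z')-f^*(z'))^2}{\Delta^2},\qquad a=\frac{r^2}{\Delta^2}.$$
The resulting set $S$ satisfies the definition of $\mathfrak s^\pm(\Delta)$, and
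$$|S|\ge\frac{\mu(E)\Delta^2}{4r^2}=\frac{\theta_\mu(\Delta,r)}4.\qquad ∎$$

The bound is tight up to the constant. Let $F$ be the indicators of the points of $[K]$, and take $f^*=0$, $\mu$ uniform, and $r^2=1/K$. For $\Delta<1$ we get $\mathfrak s^\pm(\Delta)=K$ and $\theta_\mu(\Delta,r)=\Delta^2K$.

## 5 Applications: Regret without Covering Numbers

Algorithm 1 measures poor actions as precisely as good ones, which is costly in regret. We now search for the optimal value, and measure each action only relative to its distance from the current threshold.

*Proof of the upper bound in Theorem 1.6.* Put $w=w(\epsilon)$, $J=1+\lfloor\log_2(1/\epsilon)\rfloor$, $m=2J\bar{\mathfrak s}+1$, and $\iota=2\ln(2T^3)$. Draw a shortlist $C_0$ of $\lceil4w\ln T\rceil$ actions using Lemma 3.1. It contains an $\epsilon$-optimal action except with probability $1/T$.

Each measurement of an action uses fresh queries. After $n$ of them, with average $\hat y$, its interval is $[\hat y-\rho,\hat y+\rho]$, where $\rho=\sqrt{\iota/n}$. By a union bound, all intervals formed within $T$ queries are valid except with probability $1/T$. The two failure events contribute at most $2$ to the expected regret.

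**The algorithm.** We maintain numbers $L\le U$ and an action $\hat z$ with $f^*(\hat z)\ge L$ and $\max_{C_0}f^*\le U$. Initially $L=0$, $U=1$, and $\hat z$ is arbitrary. While $U-L>6\epsilon$, we set $\alpha=(U-L)/3$ and $\lambda=U-\alpha$, and run the following test.

Start with $C=C_0$. In each round, draw a uniformly random $S\subseteq C$ of size $\min\{m,|C|\}$. Query each $z\in S$ until one of two rules applies, checked in this order:

1. If $\hat y-\rho\ge\lambda-\alpha$, set $\hat z=z$ and $L=\lambda-\alpha$, and end the test.
2. If $9\sqrt m\,\rho\le\lambda-\hat y$, record the interval and move to the next action.

Then keep in $C$ only those $z\notin S$ for which some $f\in F$ lies in all of this round's recorded intervals and has $f(z)\ge\lambda$. If $C$ becomes empty, set $U=\lambda$ and end the test.

When the intervals are valid, every removed action has mean below $\lambda$. So both outcomes preserve the invariant, and both multiply $U-L$ by $2/3$. Once $U-L\le6\epsilon$ we play $\hat z$, at cost at most $7\epsilon$ per round. The whole procedure is cut off after $T$ queries.

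**Cost of a measurement.** Let $g_z=\lambda-f^*(z)$ and $G=\max\{g_z,\alpha\}$. If rule 1 does not apply, then $\lambda-\hat y\ge G-\rho$. Some rule therefore applies once $\rho\le G/(10\sqrt m)$, which takes $O(m\iota/G^2)$ queries. Each query has regret at most $\epsilon+\alpha+g_z\le3G$. So a measurement costs $O(m\iota/\alpha)$.

**Number of rounds.** Suppose $z$ stops by rule 2, and let $x=\lambda-\hat y$. Then $x+\rho>\alpha$ and $\rho\le x/(9\sqrt m)$. Hence
$$g_z\ge\tfrac89x\ge\tfrac45\alpha\ge\epsilon\qquad\text{and}\qquad2\rho\le\frac{g_z}{4\sqrt m}.$$
Call $z$ heavy against $S$ if $g_{z'}\ge\epsilon$ for all $z'\in S$, and some $f\in F$ has $f(z)\ge\lambda$ and
$$|f(z')-f^*(z')|\le \frac{g_{z'}}{4\sqrt m}\qquad\text{for all }z'\in S.$$
Every survivor of a completed round with valid intervals is heavy.

In a set of size $m+1$, at most one heavy element has $g_z<\epsilon$. Split the others into $J$ groups with $g_z\in[g,2g)$, where $g=2^j\epsilon$ and $0\le j<J$. Within a group, each witness exceeds the group's maximum of $f^*$ by at least $g$ at its own point. Its squared distance from $f^*$ on the rest of the group is at most $m(2g)^2/(16m)=g^2/4$. Each group is thus a $g$-star, and there are at most $J\bar{\mathfrak s}+1=(m+1)/2$ heavy elements.

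By Lemma 2.5, a test continues past $r$ rounds with valid intervals with probability at most $|C_0|2^{-r}$. Its expected cost on the good event is therefore $O(m^2\iota\ln(2|C_0|)/\alpha)$. The values of $\alpha$ decrease geometrically and exceed $2\epsilon$, so summing over the tests proves the bound. ∎

## 6 Applications: Changing Action Sets

Lemma 3.1 reduces every action set to a list of bounded length. We combine this with the expert construction of [BPS09]. The quantity $\ell(\Delta)$ is the Littlestone dimension of a partial concept class in the sense of [AHHM21].

*Proof of Theorem 1.7.* **Sufficiency.** Fix $\Delta\le1/2$, and let $\ell=\ell(\Delta)$ and $k=\lceil4w(\Delta)\ln(1/\Delta)\rceil$. In round $t$, draw a list of $k$ actions from the distribution of Lemma 3.1 for $A_t$. It contains a $\Delta$-optimal action with probability at least $1-\Delta$. The lists do not depend on the rewards, so we condition on them. Enumerate the at most $Tk^2$ pairs within lists, in order of rounds.

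For $V\subseteq F$, let $\ell(V)$ be the largest depth of a $\Delta$-comparison tree for $V$, with $\ell(\emptyset)=-1$. For a pair $(z^0,z^1)$, let
$$V^b=\{f\in V:f(z^b)\ge f(z^{1-b})+\Delta\}.$$
If $V\ne\emptyset$, at most one $b$ has $\ell(V^b)=\ell(V)$, since otherwise two trees could be joined into a deeper one.

An expert is specified by a set $I$ of at most $\ell$ positions in the enumeration. It starts with $V=F$. At each pair it finds a $b$ maximizing $\ell(V^b)$. Outside $I$ it declares $z^b$ the winner. Inside $I$ it declares $z^{1-b}$ the winner and replaces $V$ by $V^{1-b}$. There are at most $(Tk^2+1)^\ell$ experts.

Construct one expert by putting a position in $I$ exactly when $f^*\in V^{1-b}$. Each such step keeps $f^*$ in $V$ and lowers $\ell(V)$, so $|I|\le\ell$. This expert never declares a winner that is worse than the loser by $\Delta$ or more.

In each round, an expert's declarations form a tournament on the list. It recommends a vertex of maximum out-degree, which reaches every other vertex in at most two steps. The recommendation of the constructed expert is thus within $2\Delta$ of the best action on the list. Its expected regret is at most $4\Delta$ per round.

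Run Exp4 with the rewards $\mathbf 1\{y_t>1/2\}$, where $y_t$ is the observation. With $k$ arms and $E$ experts, its expected regret against any fixed expert is at most $\sqrt{2Tk\ln E}$ [LS20, Theorem 18.1]. These rewards have mean $\Phi(f^*(z)-1/2)$, where the Gaussian distribution function $\Phi$ has slope in $[0.35,0.4]$ on $[-1/2,1/2]$. The expected regret in the original problem is therefore at most
$$5\Delta T+3\sqrt{2Tk\ell\ln(Tk^2+1)}.$$
Since $\Delta$ is arbitrary, the minimax regret is $o(T)$.

**Necessity.** Suppose first that $w(\Delta)=\infty$, and offer the same $\Delta$-peaked set in every round. Given an algorithm with regret at most $\Delta T/3$, a uniformly random one of its queries is the best action with probability at least $2/3$ under each witness. For a large enough set, this contradicts Lemma 7.1 below.

Now suppose that $\ell(\Delta)=\infty$. Take a tree of depth $T^2$ and split its levels into $T$ consecutive blocks of length $T$. Draw a uniform path $\beta$ and set $f^*=f_\beta$. Independently, draw a uniform level $j_t$ from block $t$, and let $A_t$ be the pair at that level of the path.

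Fix $t$. Let $Y$ be the first $t-1$ observations. Let $W$ consist of the seed, the levels $j_1,\dots,j_{t-1}$, and the bits of $\beta$ in the first $t-1$ blocks. Given $W$, the earlier action sets are fixed. So Fact 2.1 and the chain rule give
$$\sum_{j\in\text{block }t}I(\beta_j;Y\mid W,\beta_{<j})\le I(\beta;Y\mid W)\le T/8 .$$
The learner's choice is a function of $(W,Y,j_t,\beta_{<j_t})$, and $\beta_j$ is uniform given $(W,\beta_{<j})$. By Pinsker's and Jensen's inequalities, it picks the better action with probability at most $1/2+\sqrt{1/16}=3/4$. Its expected regret is at least $\Delta T/4$. ∎

## 7 Lower Bounds

### 7.1 Lower Bounds for Every Class

The lower bound in Theorem 1.3 follows from the next two lemmas with $\Delta=3\epsilon$.

**Lemma 7.1.** If $S$ is $\Delta$-peaked and $\epsilon<\Delta$, then $Q(F,S,\epsilon)\ge3\log_2|S|-6$.

*Proof.* Draw $z$ uniformly from $S$ and let $f^*=f_z$. A successful algorithm must output $z$. Fano's inequality and Fact 2.1 give $\frac23\ln|S|\le Q/8+\ln2$. ∎

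**Lemma 7.2.** If $S$ is a $\Delta$-star with $|S|\ge12$ and $\epsilon<\Delta/2$, then $Q(F,S',\epsilon)\ge|S|/5$ for some $S'\subseteq S$.

*Proof.* Let $a(z,z')=(f_z(z')-f_0(z'))^2$ for $z,z'\in S$. Each row of this matrix sums to at most $1+\Delta^2/4\le5/4$. So the set $S'$ of columns with sum at most $5/2$ has $|S'|\ge|S|/2$.

Consider an algorithm making at most $Q$ queries in $S'$. By Fact 2.1,
$$\frac1{|S'|}\sum_{z\in S'}\mathrm{KL}(P_{f_0}\|P_{f_z})\le\frac{5Q}{4|S'|}\le\frac{5Q}{2|S|}.$$
Under $f_z$, the only $\epsilon$-optimal action is $z$. By Pinsker's and Jensen's inequalities, the success probability averaged over $z\in S'$ is at most $1/6+\sqrt{5Q/(4|S|)}$. This is at least $2/3$ only if $Q\ge|S|/5$. ∎

### 7.2 A Quadratic Lower Bound in the Star Number

Take $d,h,\epsilon$ as in Theorem 1.4, and set
$$\eta=\epsilon/\sqrt d,\qquad N=\lfloor d^2/\epsilon^2\rfloor,\qquad K=20hN,\qquad M=\lceil e^{4d}\rceil,\qquad b=40d .$$
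Note that $N\eta^2\le d$. If $C_0$ is large enough, then $d$ exceeds any desired absolute constant, and $K\le2.5d^2/\epsilon^3\le e^{d/10}$.

**Lemma 7.3 (Codebooks).** There are lists $\mathcal C_1,\dots,\mathcal C_K$, each of $M$ vectors in $\{\pm1\}^K$, with the following properties.

1. For every $B\subseteq[K]$ of size $b$ and every $\tau\in\{\pm1\}^B$, fewer than $b$ of the $KM$ listed vectors disagree with $\tau$ on at most $10d$ coordinates of $B$.
2. For every $a\in[K]$ and every halfspace, the fraction of $\mathcal C_a$ in the halfspace is within $\zeta=e^{-1.5d}$ of the fraction of $\{\pm1\}^K$ in it.

*Proof.* Draw all the vectors independently and uniformly. By Hoeffding's inequality, a given vector has at most $b/4=10d$ disagreements with $\tau$ with probability at most $e^{-b/8}=e^{-5d}$. A union bound over $B$, $\tau$, and the choice of $b$ vectors shows that property 1 fails with probability at most $(2K^2Me^{-5d})^b\le1/4$.

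Halfspaces have VC dimension at most $K+1$. By Fact 2.3, Markov's inequality, and a union bound over $a$, with probability at least $3/4$ all deviations in property 2 are $O(K^{3/2}M^{-1/2})\le\zeta$. ∎

**Lemma 7.4 (Hiding).** Draw $a\in[K]$ uniformly, and then $c\in\mathcal C_a$ uniformly. Suppose an algorithm makes $N$ adaptive queries $x_t\in[K]$ and receives $y_t=\eta c(x_t)+\xi_t$. Then it queries $a$ with probability at most $1/(10h)$.

*Proof.* Let $P_0$ be the law of the transcript when all means are zero. The likelihood ratio for a fixed $c$ is
$$\Lambda_c=\exp\Big(\eta\sum_ty_t\,c(x_t)-N\eta^2/2\Big),\qquad\text{and}\qquad\mathbb E_0\Lambda_c^2=e^{N\eta^2}\le e^d .$$
Let $P_a$ and $P_{\mathrm{unif}}$ be the laws of the transcript when $c$ is uniform on $\mathcal C_a$ and on the whole cube, respectively.

For a fixed transcript, each set $\{c:\Lambda_c>u\}$ is a halfspace. Integrating property 2 over $u\in[0,H]$ gives, for every $H>0$,
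$$\mathbb E_{c\sim\mathcal C_a}\Lambda_c\ \ge\ \mathbb E_{c\sim\mathrm{unif}}\min\{\Lambda_c,H\}-H\zeta .$$
Since $(\Lambda-H)_+\le\Lambda^2/H$, it follows that
$$\mathrm{TV}(P_{\mathrm{unif}},P_a)=\mathbb E_0\big(\mathbb E_{c\sim\mathrm{unif}}\Lambda_c-\mathbb E_{c\sim\mathcal C_a}\Lambda_c\big)_+\le\frac{e^d}H+H\zeta .$$
For $H=e^{1.25d}$, this is $2e^{-d/4}\le1/(20h)$. Under $P_{\mathrm{unif}}$ the transcript is independent of $a$, so $a$ is queried with probability at most $N/K=1/(20h)$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.4.* Let $Z=[K]^h$, so that $\ln|Z|=O(h\ln(d/\epsilon))$. A function is indexed by a target $i\in Z$ and codewords $c_j\in\mathcal C_{i_j}$ for $j\in[h]$. The *depth* of $z\ne i$ is the first $j$ with $z_j\ne i_j$, and the depth of $i$ is $h+1$. Define
$$f_{i,c}(z)=\begin{cases}3\epsilon j+\eta\,c_j(z_j)&\text{if $z$ has depth }j\le h,\\ 3\epsilon(h+1)&\text{if }z=i.\end{cases}$$
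These values lie in $[0,1]$. Every action other than $i$ is worse than $i$ by at least $2\epsilon$.

**Stars are small.** Suppose $S$ is a $\Delta$-star of size $b$, with $\Delta\in[\epsilon/3,\epsilon]$. Let $l$ be the first coordinate on which the elements of $S$ do not all agree.

The witness $f_z$ is larger at $z$ than at any other point of $S$, by at least $\Delta/2>2\eta$. So, under $f_z$, the point $z$ is strictly deeper than all the others. Comparing with a point whose $l$-th coordinate differs from $z_l$, we see that the target of $f_z$ agrees with $z$ on the first $l$ coordinates. Let $c^z\in\mathcal C_{z_l}$ be the $l$-th codeword of $f_z$. For $z'\in S$,
$$f_z(z')=3\epsilon l+\eta\,c^z(z'_l)\ \text{ if }z'_l\ne z_l,\qquad f_z(z')\ge3\epsilon(l+1)-\eta\ \text{ if }z'_l=z_l .$$

Suppose two distinct points $z,z''\in S$ share their $l$-th coordinate, and pick $z'\in S$ with a different one. Then $f_z(z'')-f_{z'}(z'')\ge3\epsilon-2\eta>\Delta$. This is impossible, because both values are within $\Delta/2$ of $f_0(z'')$. Hence $B=\{z_l:z\in S\}$ has size $b$, and the vectors $c^z$ come from distinct lists.

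Fix $z^0\in S$. For every $z\in S$ we have $\|f_z-f_{z^0}\|_{S\setminus\{z,z^0\}}\le\Delta$. So $c^z$ and $c^{z^0}$ disagree on at most $\Delta^2/(4\eta^2)+2\le10d$ coordinates of $B$. This contradicts property 1. Subsets of stars are stars, so $\mathfrak s(\Delta)<40d$.

**Many queries are needed.** Draw the pairs $(i_j,c_j)$ independently, each as in Lemma 7.4. Treat the algorithm's output as one more query, and let it then query every action in a fixed order. Let $t_j$ be the first time a query agrees with $i$ on the first $j$ coordinates, so that $t_0=1$.

Condition on the seed, the first $j-1$ pairs, and the observations before time $t_{j-1}$. All earlier queries have depth less than $j$, so $(i_j,c_j)$ still has its original distribution. From time $t_{j-1}$ until just before $t_j$, every query is of one of two kinds:

- It has depth less than $j$, and its mean is known.
- It has depth $j$, and its mean is $3\epsilon j+\eta c_j(z_j)$.

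We can therefore simulate this part of the run in the setting of Lemma 7.4, querying coordinate $z_j$ whenever $z$ has the correct first $j-1$ coordinates. The simulation is exact until it first queries $i_j$. Hence $\Pr[t_j<t_{j-1}+N]\le1/(10h)$.

By a union bound, $t_h>hN$ with probability at least $9/10$. An algorithm making fewer than $hN$ queries thus outputs $i$ with probability at most $1/10$. ∎

*Proof of the lower bound in Theorem 1.6.* Use the class above with $h=1$ and $\epsilon=d/\sqrt T$, so that $N=T$ and $K=20T$. With probability at least $9/10$, the target is not queried in $T$ rounds. The expected regret is at least $0.9\cdot2\epsilon T\ge d\sqrt T$.

A $\Delta$-star satisfies the definition of $\mathfrak s^\pm(\Delta/2)$ for its center, so it remains to bound $\mathfrak s^\pm$. Suppose a set $S$ of size $b$ satisfies that definition at some scale $\Delta$ and some center in $F$. All values lie in an interval of length $4\epsilon$, so $\Delta<4\epsilon$.

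The $b$ witnesses are distinct, because each deviates from the center by more than $\Delta$ at exactly one point of $S$. Exclude the point $z$ and the targets of $f_z$ and of the center. At each remaining point of $S$, a disagreement between their codewords contributes $4\eta^2$ to the squared distance. There are thus at most $\Delta^2/(4\eta^2)+3\le4d+3\le10d$ disagreements on $S$, contradicting property 1. ∎
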